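# Q-SUPERLINEAR CONVERGENCE OF THE METHOD OF MULTIPLIERS WITH A FIXED PENALTY AND ADAPTIVE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of multipliers for $m$ equality constraints when the penalty parameter is fixed and only the scalar step size of the dual iteration is free. We give a step size rule, computed from past constraint values, under which the primal and dual sequences converge locally at a Q-superlinear rate. It suffices that the Hessian of the augmented Lagrangian be positive definite at the solution. No constraint qualification is needed, and the minimizations may be suitably inexact. The rule must be supplied with bounds on the nonzero dual eigenvalues and with a modulus of continuity for the second derivatives. For Hölder exponent $\beta$, the Q-order is at least $\tau^{1/m}$, where $\tau=(1+\sqrt{1+4\beta})/2$. Among deterministic rules using values and first derivatives at the iterates, this order is the best possible if $m\le3$ or $\beta\le1/(m-1)$. For $m\ge2$, no such rule is Q-superlinear on all twice continuously differentiable problems.

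## 1. Introduction.

The method of multipliers of Hestenes [10] and Powell [14] alternates between minimizing an augmented Lagrangian with penalty parameter $c$ and the update $\lambda_{k+1}=\lambda_k+\alpha_kh(x_k)$. Here $h(x_k)$ is the constraint value at the minimizer, and ordinarily $\alpha_k=c$. Assuming independent constraint gradients, second order sufficiency and an invertibility condition, Bertsekas [2] showed that for large $c$

$$\limsup_{k\to\infty}\frac{\|\lambda_{k+1}-\lambda^*\|}{\|\lambda_k-\lambda^*\|}\le\max_i|1-c\mu_i|,\tag{1}$$

where the $\mu_i$ are the eigenvalues of the negative Hessian of the dual functional. The bound is attained on quadratic problems, and it survives inexact minimization under a relative error criterion. The same paper examines other step sizes. The best constant step gives the ratio $(\mu_{\max}-\mu_{\min})/(\mu_{\max}+\mu_{\min})$, and an improved linear bound is obtained for a rule based on interpolation.

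The hypotheses have since been weakened considerably. Fernández and Solodov [5] removed the constraint qualification. Izmailov, Kurennoy and Solodov [11] required only a noncritical multiplier. Rockafellar [15] and Hang and Sarabi [9] treated composite problems. In these results the rate is linear for bounded $c$, and superlinear when $c\to\infty$. The known way to obtain a superlinear rate with fixed $c$ is to change the direction of the update by a Newton or quasi-Newton matrix [3], [17].

The effect of the step size alone has been studied mostly for the unconstrained gradient method. The Barzilai–Borwein step can be R-superlinear on quadratics in two variables [1], but it fails to be so on an open set of quadratics in four or more [12]. Fletcher's method [6] uses reciprocals of Ritz values computed from past gradients. On quadratics it is R-linear, and it terminates if its memory is long enough [4]. Superlinear rates for cyclic step size rules have recently been obtained by Gu [7], [8]. To our knowledge, no earlier rule makes the ratio of *consecutive* errors tend to zero on nonquadratic problems of arbitrary dimension. The obstacle is that one scalar can remove only one eigencomponent of the error. The error must therefore be nearly an eigenvector at every iteration.

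We show that this can be arranged, so that the right side of (1) is replaced by zero while $c$ stays fixed. Estimating eigenvalues from past gradients is an idea we take from [6], and the singular vector we use for this purpose appears in Sidi's extrapolation method [16]. The new device is to shorten each step deliberately. This keeps the eigencomponents at widely separated magnitudes, all of them above the nonlinear error terms.

Section 2 states the assumptions and a local estimate. In §3 we define the rule and prove convergence. The main result, Proposition 4, is in §4. In §5 we show that the modulus of continuity cannot be dispensed with, and we bound the order attainable by other rules.

## 2. The method of multipliers.

Consider the problem of minimizing $f(x)$ subject to $h(x)=0$, where $f:R^n\to R$ and $h:R^n\to R^m$ are twice continuously differentiable. Vectors are columns, a prime denotes transposition, and $B(z;r)$ is an open ball. Fix $c>0$ and put

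$$l(x,\lambda,c)=f(x)+\lambda'h(x)+\tfrac12c\|h(x)\|^2 .$$

Let $h(x^*)=0$ and $\nabla f(x^*)+A'\lambda^*=0$, where $A$ is the Jacobian of $h$ at $x^*$. The rank of $A$ is arbitrary. If $V$ is its range, the multipliers at $x^*$ form the affine set $\mathcal M=\lambda^*+V^\perp$. For $\lambda\in\mathcal M$ let

$$L_c(\lambda)=\nabla^2_{xx}l(x^*,\lambda,c)=L_0(\lambda)+cA'A,\qquad H(\lambda)=AL_c(\lambda)^{-1}A'.$$

The following assumptions hold in §§2–4.

*Assumption* A. The matrix $L_c(\lambda^*)$ is nonsingular, and numbers $0<a<b$ are given such that the eigenvalues of $H(\lambda^*)$ on $V$ lie in $(1/b,1/a)$.

*Assumption* B. A continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ is given, such that the second derivatives of $f$ and $h$ at $x$ differ from those at $x^*$ by $O(\omega(\|x-x^*\|))$.

Every twice continuously differentiable problem satisfies B for some $\omega$, and the constant in B need not be known. Numbers $a,b$ as in A exist whenever $L_c(\lambda^*)$ is positive definite, which is the situation in [2].

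More generally, suppose that $\lambda^*$ is noncritical as in [11], that is, the quadratic form $L_0(\lambda^*)$ is nondegenerate on $\ker A$. Let $S$ be the Schur complement of this block of $L_0(\lambda^*)$, and let $A_1:(\ker A)^\perp\to V$ be the restriction of $A$. For large $c$, block inversion gives $H(\lambda^*)=[cI+(A_1')^{-1}SA_1^{-1}]^{-1}$ on $V$. Hence A holds for all large $c$, with $a=c/2$ and $b=2c$.

Fix $\eta\ge0$ and write $N(s)=s\,\omega(s)$. Given $\lambda_k$, the method selects any $x_k\in B(x^*;r^*)$ such that

$$\|\nabla_xl(x_k,\lambda_k,c)\|\le\eta N(\|h(x_k)\|).\tag{2}$$

It stops if $h_k=h(x_k)$ vanishes, and otherwise sets

$$\lambda_{k+1}=\lambda_k+\alpha_kh_k.\tag{3}$$

Condition (2) is the relative error criterion of [2] with tolerance $\eta\,\omega(\|h_k\|)$. It is satisfied by exact minimization.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Concavity gives $N(Cs)\lesssim N(s)$, and $s^2\lesssim N(s)$ for bounded $s$.

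PROPOSITION 1. *There exist $r^*,\delta^*>0$ and $\theta\in[\frac12,1)$ with the following property. Let $\lambda\in B(\lambda^*;\delta^*)$, let $\bar\lambda$ be its projection on $\mathcal M$, and let $d=\lambda-\bar\lambda$. Then some $x\in B(x^*;r^*)$ satisfies (2), and for every such $x$*

$$\|x-x^*\|\asymp\|h(x)\|\asymp\|d\|,\qquad h(x)=-H(\bar\lambda)d+O(N(\|d\|)),\tag{4}$$

$$\operatorname{dist}(\lambda+ah(x),\mathcal M)\le\theta\|d\|.\tag{5}$$

*Proof.* Take $\delta^*$ so small that $L_c(\bar\lambda)^{-1}$ is bounded and the eigenvalues of $H(\bar\lambda)$ on $V$ stay in a compact subinterval of $(1/b,1/a)$. With $\xi=x-x^*$, Taylor's formula and (2) give

$$L_c(\bar\lambda)\xi+A'd=O\big(N(\|\xi\|)+\|\xi\|\,\|d\|\big).$$

For small radii the right side is at most a small multiple of $\|\xi\|$. Since $d\in V$, it follows that $\|\xi\|\asymp\|A'd\|\asymp\|d\|$. Solving for $\xi$ and substituting in $h(x)=A\xi+O(\|\xi\|^2)$ yields (4). The projection of $d+ah(x)$ on $V$ is $(I-aH(\bar\lambda))d+O(N(\|d\|))$, which gives (5) for small $\delta^*$. After a further reduction of $\delta^*$, the implicit function theorem provides a zero of $\nabla_xl(\cdot,\lambda,c)$ in $B(x^*;r^*)$. Q.E.D.

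By (4), the method stops only if $x_k=x^*$ and $\lambda_k\in\mathcal M$. We also take $r^*$ so small that $\|h(x)\|<1$ and $\omega(\|h(x)\|)<1$ on $B(x^*;r^*)$.

## 3. A step size rule.

Up to small errors, an iteration multiplies $h_k$ by $I-\alpha_kH$. A step $(1-\vartheta)/\mu$ then multiplies the eigencomponent belonging to $\mu$ by $\vartheta$. Suppose that $q$ components are present, with sizes near widely separated numbers $\rho_j>\dots>\rho_{j+q-1}$. The rule sends the largest to a new level $\rho_{j+q}$, and the pattern repeats. It must also discover $q$, estimate the eigenvalues and create the pattern.

For $0\le q\le m$, every polynomial $\phi$ of degree at most $q$ has a unique expansion

$$\phi(z)=\sum_{j=0}^q\gamma_j\prod_{s=0}^{j-1}(1-\alpha_{k+s}z).$$

Put $\phi[k]=\sum_{j=0}^q\gamma_jh_{k+j}$, and define

$$\sigma(k,q)=\min_{\|\gamma\|=1}\Big\|\sum_{j=0}^q\gamma_jh_{k+j}\Big\|.$$

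Note that $\sigma(k,m)=0$. Let $\pi_{k,q}$ be the polynomial given by a minimizing $\gamma$. For a root $\nu$ of $\pi_{k,q}$, put $\hat w(\nu)=\|\phi[k]\|$, where $\phi(z)=\pi_{k,q}(z)/(z-\nu)$. The tests below use the functions

$$\Lambda(s)=\log(3+1/\omega(s)),\qquad T(s)=N(s)\Lambda(s)^{m+1}.$$

Given $\varepsilon$ and $q$, the target levels are $\rho_j=\varepsilon$ for all integers $j\le q-1$, and

$$\rho_{j+1}=\rho_j\,\omega(\rho_{j-2q})^{1/(2q)},\qquad j\ge q-1.\tag{6}$$

In the Hölder case $\omega(s)=s^\beta$, $0<\beta\le1$, we use instead

$$\rho_j=\exp\big(-E_j-\sqrt{E_j}\big),\qquad E_j=E\,\tau^{\max\{0,\,j-q+1\}/q},\tag{7}$$

where $E+\sqrt E=\log(1/\varepsilon)$ and $\tau>1$ solves $\tau^2=\tau+\beta$.

*Algorithm* Q. The iterations are grouped in rounds. Every proposed step size is projected on $[a,b]$. A round ends at once if a required polynomial $\pi_{k,q}$ does not have $q$ distinct positive roots, or if a required $\hat w(\nu)$ is zero.

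*Step* 1. Let $\bar\varepsilon$ be the least $\|h_j\|$ observed so far. Iterate with step size $a$ until $\|h_k\|\le\bar\varepsilon/2$. For this index $k$ put $\varepsilon=\|h_k\|$.

*Step* 2. Make $m$ more iterations with step size $a$. Let $q$ be the least positive integer such that

$$\sigma(k,q)\le s_q:=T(\varepsilon)\Lambda(\varepsilon)^{-q}.$$

If the preceding round used Step 3 and had the same $q$, go to Step 4. Otherwise go to Step 3.

*Step* 3. Put $u=s_q\Lambda(\varepsilon)^{1/2}$. For each root $\nu$ of $\pi_{k,q}$, make one iteration with step size $(1-u/\hat w(\nu))/\nu$. End the round.

*Step* 4. Let $k_0$ be the current index. For $j=0,1,\dots$ and $k=k_0+j$, test whether

$$\sigma(k-q,q)\le T(\rho_{j-q}),\tag{8}$$

$$\rho_j/\Lambda(\varepsilon)\le\|h_k\|\le\Lambda(\varepsilon)\rho_j,\qquad\text{and, if }j\ge q,\quad\|h_k\|\le\tfrac12\|h_{k-1}\|.\tag{9}$$

If a test fails, end the round. Otherwise let $\nu$ be root number $1+(j\bmod q)$ of $\pi_{k-q,q}$ in increasing order, and iterate with

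$$\alpha_k=\frac1\nu\Big(1-\frac{\rho_{j+q}}{\|h_k\|}\Big).$$

PROPOSITION 2. *If $\lambda_0$ is sufficiently close to $\lambda^*$, the multipliers generated by Algorithm Q remain in $B(\lambda^*;\delta^*)$, and Step 1 takes a bounded number of iterations. Unless the method stops, $\lambda_k$ converges to some $\hat\lambda\in\mathcal M$. With $H=H(\hat\lambda)$ we then have*

$$\|\lambda_k-\hat\lambda\|\asymp\|x_k-x^*\|\asymp\|h_k\|\lesssim\|\lambda_0-\lambda^*\|,\tag{10}$$

$$h_{k+1}=(I-\alpha_kH)h_k+O(N(\|h_k\|)).\tag{11}$$

*The constants do not depend on the sequence generated.*

*Proof.* Consider the iterations during which the multipliers have remained in $B(\lambda^*;\delta^*)$. By (4), $\|h_{k+1}\|\lesssim\|h_k\|$. By (4) and (5),

$$\|h_j\|\lesssim\theta^{j-k}\|h_k\|\tag{12}$$

if the step size is $a$ from $k$ to $j$. In Steps 3 and 4, all but at most $m$ iterations halve $\|h\|$. Hence (12) holds whenever $k\le j$ lie between two consecutive completions of Step 1, or before the first.

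Each value $\varepsilon$ is the least norm observed up to that time, and is at most half the preceding value. Thus (12) shows that every round begins with $\|h\|\lesssim\bar\varepsilon$, so Step 1 has bounded length. Summing (12) over the rounds gives

$$\sum_{j\ge k}\|h_j\|\lesssim\|h_k\|.$$

The total displacement of the multipliers is therefore $O(\|\lambda_0-\lambda^*\|)$. By induction they remain in the ball, and they converge. Together with (4), this proves (10) and $\hat\lambda\in\mathcal M$.

The function $H(\cdot)$ is Lipschitz near $\lambda^*$, and $H$ vanishes on $V^\perp$. So (4) and (10) give $h_k=-H(\lambda_k-\hat\lambda)+O(N(\|h_k\|))$. Subtracting two consecutive relations yields (11). Q.E.D.

## 4. Convergence rate of the method.

Fix a sequence as in Proposition 2 which does not stop. Let $\mu_1,\dots,\mu_p$ be the distinct eigenvalues of $H$ on $V$. They lie in $(1/b,1/a)$, and $p\le\operatorname{rank}A\le m$. Constants in this section may depend on the gaps between them.

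Let $w_i(k)$ be the norm of the projection of $h_k$ on the eigenspace of $\mu_i$. By (11),

$$w_i(k+1)=|1-\alpha_k\mu_i|\,w_i(k)+O(N(\|h_k\|)).\tag{13}$$

By (4), the projection of $h_k$ on $V^\perp$ is $O(N(\|h_k\|))$. We first determine what $q+1$ consecutive constraint values reveal.

PROPOSITION 3. *Fix $k$ and $1\le q\le m$. Let $W_1\ge\dots\ge W_p$ be the numbers $w_i=w_i(k)$ in decreasing order, let $W_j=0$ for $j>p$, and let $N_k=N(\|h_k\|)$.*

(a) *We have $\sigma(k,q)\lesssim W_{q+1}+N_k$ and $W_{q+1}\lesssim\sigma(k,q)+N_k$. The first constant does not depend on the gaps.*

(b) *Let $s\ge\sigma(k,q)+N_k$, and let $\mathcal I$ be a set of $q$ indices for which $s/\min_{i\in\mathcal I}w_i$ is sufficiently small. Then $\pi_{k,q}$ has $q$ distinct positive roots $\nu_i$, $i\in\mathcal I$, ordered as the $\mu_i$ are, and*

$$|\nu_i-\mu_i|\lesssim s/w_i,\qquad\hat w(\nu_i)\asymp w_i.$$

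*Proof.* Since the step sizes lie in $[a,b]$, the norm $\|\gamma\|$ is uniformly equivalent to a fixed norm $\|\phi\|$ on polynomials of degree at most $m$. For $\|\phi\|\lesssim1$, (11) gives $\phi[k]=\phi(H)h_k+O(N_k)$. Thus

$$\|\phi[k]\|=\Big(\sum_i\phi(\mu_i)^2w_i^2\Big)^{1/2}+O(N_k).\tag{14}$$

For the first part of (a), let $\phi$ be the product of $z-\mu_i$ over the $\min\{p,q\}$ largest components, and normalize. For the second part, note that a normalized polynomial of degree at most $q$ has modulus $\gtrsim1$ at one of any $q+1$ of the $\mu_i$.

For (b), write $\pi=\pi_{k,q}$. By (14), $|\pi(\mu_j)|w_j\lesssim s$ for every $j$. Lagrange interpolation on $\mathcal I$ shows that $\pi$ differs by $O(s/\min_{\mathcal I}w_i)$ from a polynomial $\zeta\prod_{i\in\mathcal I}(z-\mu_i)$. Since $\|\pi\|\asymp1$, we have $|\zeta|\asymp1$. Hence $\pi$ has a simple real root $\nu_i$ near each of these $\mu_i$, and $|\nu_i-\mu_i|\lesssim|\pi(\mu_i)|\lesssim s/w_i$.

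For $\phi=\pi/(z-\nu_i)$ we have $|\phi(\mu_i)|\asymp1$, and $|\phi(\mu_j)|w_j\lesssim s$ for $j\ne i$. Now (14) gives $\hat w(\nu_i)\asymp w_i$. Q.E.D.

We can now prove the main result.

PROPOSITION 4. *Under Assumptions A and B there is a $\delta>0$ such that the following holds for every $\lambda_0\in B(\lambda^*;\delta)$ and every choice of points $x_k\in B(x^*;r^*)$ satisfying (2). Either Algorithm Q stops at $x^*$ with a multiplier in $\mathcal M$, or $(x_k,\lambda_k)\to(x^*,\hat\lambda)$ for some $\hat\lambda\in\mathcal M$, and*

$$\lim_{k\to\infty}\frac{\|\lambda_{k+1}-\hat\lambda\|}{\|\lambda_k-\hat\lambda\|}=\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.\tag{15}$$

*In the latter case, if $\omega(s)=s^\beta$, there is an integer $q\le p\le\operatorname{rank}A$ such that*

$$\lim_{k\to\infty}\frac{\log\|\lambda_{k+1}-\hat\lambda\|}{\log\|\lambda_k-\hat\lambda\|}=\lim_{k\to\infty}\frac{\log\|x_{k+1}-x^*\|}{\log\|x_k-x^*\|}=\Big(\frac{1+\sqrt{1+4\beta}}2\Big)^{1/q}.\tag{16}$$

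*Proof.* Assume that the method does not stop. By Proposition 3(a), $\sigma(k,p)\lesssim N(\varepsilon)$ in Step 2, with a constant independent of the sequence. Since $s_p\ge N(\varepsilon)\Lambda(\varepsilon)$, we have $q\le p$ in every round if $\delta$ is small.

If there are finitely many rounds, the last one remains in Step 4 forever. By (9), $\|h_{k_0+j}\|/\rho_j$ is then bounded above and away from zero. Thus (15) and (16) follow from (6), (7) and (10).

It remains to exclude infinitely many rounds. In that case $\varepsilon\to0$, and we consider only late rounds. We write $X\ll Y$, or $X=o(Y)$, if $X/Y\to0$ as $\varepsilon\to0$, uniformly within a round.

(i) *The target levels.* We claim that

$$\rho_{j+1}\ll\rho_j\quad(j\ge q-1),\qquad\frac{T(\rho_{j-q})}{\rho_{j-q}}\ll\frac{\rho_{j+q}}{\rho_j},\qquad T(\rho_j)\ll\rho_{j+q},\tag{17}$$

the last two for all $j$. The first relation is clear. The third follows from the second, because $T(s)/s$ is increasing for small $s$. For (6), the second holds because $\rho_{j+q}/\rho_j\ge\omega(\rho_{j-q})^{1/2}$.

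For (7), put $y_j=\log(1/\rho_j)$. Then

$$\beta y_{j-q}-(y_{j+q}-y_j)\ge(\beta-\tau+\sqrt\tau)\sqrt{E_{j-q}}.$$

This is an equality for $j\ge2q-1$, and it extends to smaller $j$ because the sequence $y_j$ is convex. The coefficient on the right is positive, since $\beta=\tau(\tau-1)$. As $\Lambda(\rho_{j-q})\lesssim E_{j-q}$, the second relation in (17) follows.

(ii) *Shortened steps.* Let $|\nu-\mu_i|\ll\vartheta\ll1$ and $\alpha=(1-\vartheta)/\nu$. Then $\alpha\in(a,b)$, so the projection is inactive, and

$$1-\alpha\mu_i=(1+o(1))\vartheta,\qquad|1-\alpha\mu_{i'}|\asymp1\quad(i'\ne i).\tag{18}$$

Also, $1-a\mu_i\asymp1$ for every $i$.

(iii) *Step* 2. Let $\mathcal I$ index the $q$ largest components at the end of Step 1. The minimality of $q$ and Proposition 3(a) give

$$w_i(k)\gtrsim\Lambda(\varepsilon)s_q\quad(i\in\mathcal I),\qquad w_i(k)\lesssim s_q\quad(i\notin\mathcal I).\tag{19}$$

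For $q=1$ the first relation holds because $W_1\asymp\varepsilon$.

Call an index $i$ *visible* at iteration $k$ if $w_i(k)\gtrsim T(\|h_k\|)$. Since $N\ll T$, (13) shows that visibility persists through a bounded number of steps of size $a$. Moreover $s_q\ll T(\varepsilon)$. By (19), an index visible at the end of one round therefore belongs to the set $\mathcal I$ of the next. In both uses of this remark below, the implied constant is independent of the round.

(iv) *Step* 3. By (19), Proposition 3(b) applies with $s=2s_q$. For $i\in\mathcal I$, the number $\vartheta=u/\hat w(\nu_i)\asymp u/w_i(k)$ satisfies the hypothesis of (18). The errors in (13) during Steps 2 and 3 total $O(N(\varepsilon))\ll u$. So the round ends with $w_i\asymp u$ for $i\in\mathcal I$, and $w_i\ll u$ for the other indices.

In particular, $w_i\asymp\|h\|$ for all $i\in\mathcal I$, and this remains true through Steps 1 and 2 of the next round. That round either has a larger $q$, or enters Step 4 with the same set $\mathcal I$.

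(v) *Step* 4. Renumber the iterations so that $k_0=0$. By (iv) there is a constant $C_0$ such that

$$\varepsilon/C_0\le w_i(j)\le\|h_j\|\le C_0\varepsilon\qquad(i\in\mathcal I,\ -q\le j\le0).$$

Let $i(j)$ be the element of $\mathcal I$ whose eigenvalue is number $1+(j\bmod q)$ in increasing order. Choose $M\ge2$ such that $\|h_{j+1}\|\le M\|h_j\|$ and the factors $|1-\alpha\mu_{i'}|$ in (18) lie in $[2/M,M/2]$. Put $C_1=4C_0^2M^{3q}$.

We show by induction that, at every index $j$ reached,

$$\rho_{j+s}/C_1\le w_{i(j+s)}(j)\le C_1\rho_{j+s},\qquad s=0,\dots,q-1.\tag{20}$$

We also show that, if (8) holds at $j$, then $\|h_j\|\asymp\rho_j$ and a step satisfying (18) with $i=i(j)$ is taken. For $-q\le j\le0$, both (20) and $\|h_j\|\asymp\rho_j$ are already known.

Suppose that $j\ge0$ has been reached and that (8) holds. At iteration $j-q$, the components in $\mathcal I$ have sizes $\asymp\rho_{j-q},\dots,\rho_{j-1}$. By (17), all these are $\gg T(\rho_{j-q})$. Since $i(j)=i(j-q)$, Proposition 3(b) shows that the selected root exists and satisfies

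$$|\nu-\mu_{i(j)}|\lesssim T(\rho_{j-q})/\rho_{j-q}\ll\rho_{j+q}/\rho_j.\tag{21}$$

By Proposition 3(a), the components outside $\mathcal I$ are $O(T(\rho_{j-q}))$ at iteration $j-q$. By (13) they are still of this order at iteration $j$, and so are $\ll\rho_j$. Now (20) gives $\|h_j\|\asymp\rho_j$. For $j\ge q-1$ it also gives $\|h_j\|=(1+o(1))w_{i(j)}(j)$.

It follows that the tests (9) are passed. By (21), (18) applies with $\vartheta=\rho_{j+q}/\|h_j\|$. The error in (13) is $O(N(\rho_j))\ll\rho_{j+q}$. Hence

$$w_{i(j)}(j+1)=(1+o(1))\,\rho_{j+q}\,\frac{w_{i(j)}(j)}{\|h_j\|},\tag{22}$$

and every other component in $\mathcal I$ is multiplied by a factor in $[1/M,M]$.

The quotient in (22) is at most 1. It is at least $1/2$ for $j\ge q-1$, and at least $(C_0M^q)^{-2}$ for $j<q-1$. Each component undergoes at most $q-1$ other steps before its first reset (22), or between two resets. This proves (20) at $j+1$ with the same $C_1$, and completes the induction.

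The round can therefore end only at an index $j$ where (8) fails. Proposition 3(a) then provides an index $i^+\notin\mathcal I$ with $w_{i^+}(j-q)\gtrsim T(\rho_{j-q})$. The following $q$ steps have $|1-\alpha\mu_{i^+}|\asymp1$ and errors $O(N(\rho_{j-q}))$. Consequently

$$w_{i^+}(j)\gtrsim T(\rho_{j-q})\ge T(\rho_{j-1}).$$

For $i\in\mathcal I$, (20) and (17) give $w_i(j)\gtrsim\rho_{j+q-1}\gg T(\rho_{j-1})$. Since $\|h_j\|\lesssim\|h_{j-1}\|\asymp\rho_{j-1}$, there are $q+1$ visible indices. By (iii), the next round has a larger $q$.

By (iv) and (v), $q$ is eventually nondecreasing and increases at least once in every two rounds. This contradicts $q\le m$. Q.E.D.

For Lipschitz second derivatives, the order in (16) is the $q$th root of the golden ratio. The proof also covers the unconstrained gradient method.

COROLLARY 4.1. *Let $\psi$ be twice continuously differentiable, with $\nabla\psi(\lambda^*)=0$. Assume that the eigenvalues of $\nabla^2\psi(\lambda^*)$ lie in $(1/b,1/a)$ and that $\nabla^2\psi(\lambda)-\nabla^2\psi(\lambda^*)=O(\omega(\|\lambda-\lambda^*\|))$. Then the conclusions of Proposition 4 about $\lambda_k$ hold for Algorithm Q with $h_k=-\nabla\psi(\lambda_k)$, with $\hat\lambda=\lambda^*$ and $q\le m$.*

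*Proof.* By Taylor's formula, the statements about $h$ in (4) and (5) hold with $\mathcal M=\{\lambda^*\}$ and $H=\nabla^2\psi(\lambda^*)$. The analysis of $\lambda_k$ used nothing else. Q.E.D.

## 5. Limits on alternative step size choices.

Call a step size rule *first order* if $\alpha_k$ is a real-valued function of $\lambda_j$, $x_j$, and the values and first derivatives of $f$ and $h$ at $x_j$, for $j\le k$. No continuity, sign or boundedness is required. Algorithm Q is such a rule.

In this section the minimizations are exact. We build a bad problem in response to the rule, following the resisting oracle idea of [13].

For $0\le\beta\le1$, let $X_\beta$ be the Banach space of $C^2$ functions on $R^m$ that are bounded together with their first two derivatives and, if $\beta>0$, have a $\beta$-Hölder Hessian. Its norm is the sum of these bounds. Let $H_0$ be diagonal, with distinct entries in $(1/(2c),1/c)$. Choose $\kappa>0$ so that the closed intervals of radius $\kappa$ about these entries are disjoint and lie in $(1/(2c),1/c)$.

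Let $\mathcal P_\beta$ consist of the functions $\psi(\lambda)=\frac12\lambda'H_0\lambda+\varphi(\lambda)$ with $\|\varphi\|_{X_\beta}<\kappa$. To each $\psi$ we associate the problem with $n=m$ and

$$f(x)=\psi^*(-x)-\tfrac12c\|x\|^2,\qquad h(x)=x,$$

where $\psi^*$ is the convex conjugate. The function $f$ is strongly convex and $C^2$, with $\beta$-Hölder Hessian if $\beta>0$. Assumption A holds with $a=c$ and $b=2c$.

The dual functional is $-\psi$. Writing $g_k=\nabla\psi(\lambda_k)$ and $e_k=\|g_k\|$, we have

$$x_k=-g_k,\qquad\lambda_{k+1}=\lambda_k-\alpha_kg_k,\qquad e_k\asymp\|\lambda_k-\lambda^*\|.$$

All data available to the rule are determined by the triples $(\lambda_j,\psi(\lambda_j),g_j)$. If the method stops, we put $e_j=0$ from then on.

A *cell* is a subset of $\mathcal P_\beta$ of the form

$$\{\psi+\varphi:\ \|\varphi\|_{X_\beta}<r,\ \ \varphi=0\text{ and }\nabla\varphi=0\text{ on }Z\},$$

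where $Z$ is finite and $\|\nabla\psi\|\ge2r$ on $Z$. Suppose that a member of a cell generates nonzero $g_0,\dots,g_k$ from $\lambda_0$. We can *freeze* these iterations by taking that member as a new center, adding $\lambda_0,\dots,\lambda_k$ to $Z$, and reducing $r$. All members of the new cell generate the same $g_0,\dots,g_k$. We always at least halve $r$, and keep the closure of the new cell inside the old one. By completeness, a sequence of cells obtained in this way has a common member.

Let $\chi$ be smooth, supported in $B(0;1)$, and equal to 1 on $B(0;\frac12)$. Suppose that $B(\lambda_k;R)$, $R\le1$, contains no earlier iterate and no point of $Z$. Adding to $\psi$ the function

$$\chi\big((\lambda-\lambda_k)/R\big)\,y'(\lambda-\lambda_k)\tag{23}$$

changes $g_k$ by $y$ and leaves the earlier data unchanged. Its norm is $O(\|y\|R^{-1-\beta})$. Such an $R$ exists when $g_k$ is the first zero gradient. Hence arbitrarily small perturbations within a cell prevent stopping up to any prescribed iteration.

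PROPOSITION 5. *Let $m\ge2$, let $\kappa$ be sufficiently small, and let $\mathcal S\subset R^m$ be countable. For every first order rule there is a problem in $\mathcal P_0$ such that, from every $\lambda_0\in\mathcal S$, the method neither stops nor converges Q-superlinearly to $\lambda^*$.*

*Proof.* We have $g_{k+1}=(I-\alpha_k\bar H)g_k$ for some $\bar H$ with $\|\bar H-H_0\|\le\kappa$. The vector $\mathbf 1=(1,\dots,1)'$ is not an eigenvector of $H_0$. So for small $\kappa$ there is a $\theta_0>0$ such that $e_{k+1}\ge\theta_0e_k$ whenever $g_k$ is a multiple of $\mathbf 1$, whatever $\alpha_k$ may be.

Starting from the cell $\mathcal P_0$, treat in turn all pairs $(\lambda_0,K)$ with $\lambda_0\in\mathcal S$ and $K$ a positive integer. First freeze nonzero $g_0,\dots,g_K$. If no member of the resulting cell stops or converges Q-superlinearly from $\lambda_0$, pass to the next pair.

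Otherwise take such a member. If it stops at $k$, use (23) to make $g_k$ a small nonzero multiple of $\mathbf 1$. If it converges Q-superlinearly, then for large $k$ we may use (23) with $R\asymp e_{k-1}$ and $y=e_k\mathbf 1-g_k$. This perturbation has norm $O(e_k/e_{k-1})$, which tends to zero. In either case we obtain a member with $e_{k+1}\ge\theta_0e_k>0$ for some $k>K$, and we freeze through iteration $k+1$.

A common member of all these cells has the stated property. Q.E.D.

Since $\mathcal S$ may be dense, no single first order rule is locally Q-superlinear on all $C^2$ problems. We turn next to the order. Let $t_m>1$ solve $t^{m+2}=t+\beta$, and put

$$t^*=\max\{\tau^{1/m},\,t_m\}.$$

PROPOSITION 6. *Let $0<\beta\le1$, and let $\mathcal S\subset R^m$ be countable. For every first order rule there is a problem in $\mathcal P_\beta$ such that, from every $\lambda_0\in\mathcal S$, the method does not stop, and either fails to converge to $\lambda^*$ or satisfies*

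$$\liminf_{k\to\infty}\frac{\log\|\lambda_{k+1}-\lambda^*\|}{\log\|\lambda_k-\lambda^*\|}\le t^*.$$

*Proof.* Treat the pairs $(\lambda_0,K)$ as before. Put $t=t^*+1/K$, and freeze nonzero $g_0,\dots,g_K$. This gives a cell $U$, of radius $r$. It suffices to find a member of $U$ and an index $j\ge K$ such that $e_{j+1}>0$, and either $e_j\ge\frac12$ or $e_{j+1}>e_j^t$. We can then freeze through $j+1$ and continue with the next pair.

Suppose that no such member exists. Take a large $k$, and a member within $r/2$ of the center for which $e_k>0$. For this member and all its perturbations below,

$$e_K<\tfrac12,\qquad e_{j+1}\le e_j^t\quad(j\ge K).\tag{24}$$

We shall make $m+1$ perturbations, each of norm less than $r/(2m+2)$. Constants may depend on $r$ and $t$ but not on $k$, and $o(\cdot)$ refers to $k\to\infty$.

(i) *Labels.* Let $H$ be the Hessian of the current function at its minimizer. Let $\mu_i$ be its eigenvalues in increasing order, with unit eigenvectors $v_i$. For $j\ge k$,

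$$g_{j+1}=(I-\alpha_jH)g_j+O(e_j^{1+\beta}).\tag{25}$$

If $e_j>0$, (24) and (25) show that there is a *label* $i(j)$ such that

$$\alpha_j\mu_{i(j)}=1+o(1),\qquad g_j/e_j=\pm v_{i(j)}+o(1),\qquad|1-\alpha_j\mu_i|\asymp1\quad(i\ne i(j)).$$

The $\mu_i$ lie in fixed disjoint intervals, so $\alpha_j$ alone determines the label.

Suppose that $|v_i'g_{j+1}|\gtrsim e_j^{1+\gamma}$ with $\gamma<\beta$, and that the label $i$ does not occur at $j+1,\dots,j+s$, where $s\le m$. Then (25) gives $e_{j+s+1}\gtrsim e_j^{1+\gamma}$. This contradicts (24) if $t^{s+1}>1+\gamma$. Since $t>t^*$, we have $t^{m+1}>1+\beta/t$ and $t^m>1+\beta/t^m$. Using (24) to compare $e_{j-1}$ and $e_{j-m}$ with $e_j$, we conclude that

$$|v_i'g_{j+1}|\gtrsim e_je_{j-1}^\beta\ \Longrightarrow\ i\text{ occurs among }j+1,\dots,j+m,\tag{26}$$

$$|v_i'g_{j+1}|\gtrsim e_je_{j-m}^\beta\ \Longrightarrow\ i\text{ occurs among }j+1,\dots,j+m-1.\tag{27}$$

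Put $D_j=\det(I-\alpha_j\nabla^2\psi(\lambda_j))$. Then $D_j=\prod_i(1-\alpha_j\mu_i)+O(e_j^\beta)$. By (25), whenever $e_j^\beta=o(z)$,

$$|D_j|\gtrsim z\iff|v_{i(j)}'g_{j+1}|\gtrsim z\,e_j.\tag{28}$$

(ii) *Perturbations that preserve the data.* Let $k-1\le j_0<j$. Let $\Delta$ be symmetric, with $\Delta g_s=0$ for $j_0<s<j$. Add to $\psi$ the function

$$\tfrac12\chi\big((\lambda-\lambda_j)/R\big)(\lambda-\lambda_j)'\Delta(\lambda-\lambda_j),\tag{29}$$

where $R$ is a small constant times $e_{j_0}$. Its support avoids $Z$ and $\lambda_0,\dots,\lambda_{j_0}$. The cutoff equals 1 near $\lambda_{j_0+1},\dots,\lambda_{j+1}$, and $\Delta(\lambda_s-\lambda_j)=0$ for $j_0<s\le j$.

Thus the data through iteration $j$ are unchanged, and so is $\alpha_j$. The vector $g_{j+1}$ changes by $-\alpha_j\Delta g_j$. The norm of (29) is $O(\|\Delta\|R^{-\beta})$, so $\|\Delta\|$ may be as large as a small constant times $e_{j_0}^\beta$.

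(iii) *The first $m$ perturbations.* Put $J=k+m$. For $j=k,\dots,J-1$ in turn, apply (29) with $j_0=j-1$. Taking for $\Delta$ a multiple of a reflection, we can add to $g_{j+1}$ any vector whose norm is a small constant times $e_je_{j-1}^\beta$. We choose it so that

$$|v_i'g_{j+1}|\gtrsim e_je_{j-1}^\beta\qquad\text{for all }i.\tag{30}$$

This perturbation and the later ones of this part change $H$, and hence the $v_i$, by $O(e_{j-1}^\beta)$. The effect on the left side of (30) is $O(e_{j+1}e_{j-1}^\beta)$, which is negligible by (24). Hence (30) holds simultaneously for $k\le j<J$.

By (26) with $j=k$, the labels $i(k+1),\dots,i(J)$ are a permutation of $1,\dots,m$. By (28), $|D_j|\gtrsim e_{j-1}^\beta$ for $k<j<J$.

(iv) *The last perturbation.* Let $w$ be a unit vector orthogonal to $g_{k+1},\dots,g_{J-1}$. Since the labels are distinct, $w=\pm v_{i(J)}+o(1)$. Apply (29) with $j=J$, $j_0=k$ and $\Delta=\zeta ww'$, where $0\le\zeta\le\zeta_0\asymp e_k^\beta$.

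Each of $D_{k+1},\dots,D_J$ is an affine function of $\zeta$. The slope of $D_J$ is

$$-\alpha_J\,w'\operatorname{adj}\big(I-\alpha_J\nabla^2\psi(\lambda_J)\big)w=-\alpha_J\prod_{i\ne i(J)}(1-\alpha_J\mu_i)+o(1),$$

which has modulus $\asymp1$. Among the $m+1$ points $0,\zeta_0/m,\dots,\zeta_0$, choose one at distance at least $\zeta_0/(2m)$ from the zeros of these $m$ functions. At this point $|D_j(\zeta)|\ge|D_j(0)|/(2m+1)$. Therefore

$$|D_j|\gtrsim e_{j-1}^\beta\quad(k<j<J),\qquad|D_J|\gtrsim e_{J-m}^\beta.$$

The labels through $J$ are unchanged, and are still distinct. By (28), (26) and (27), each of the $m$ labels $i(k+1),\dots,i(J)$ must occur again among the $m-1$ iterations $J+1,\dots,J+m-1$. This is impossible. Q.E.D.

COROLLARY 6.1. *If $m\le3$ or $(m-1)\beta\le1$, the largest Q-order that a first order rule can guarantee locally on $\mathcal P_\beta$ is exactly $\tau^{1/m}$, and Algorithm Q attains it.*

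*Proof.* For $t=\tau^{1/m}$ we have

$$t^{m+2}-t-\beta=t(t-1)\Big[\tau-(\tau-1)\sum_{s=0}^{m-2}t^s\Big].$$

If $m\le3$, the bracket is at least $1-(\tau-1)t\ge1-\beta\ge0$. If $(m-1)\beta\le1$, it is at least $\tau-(m-1)\tau(\tau-1)\ge\tau-1>0$. In both cases $t^*=\tau^{1/m}$. Now apply Proposition 4, and Proposition 6 with $\mathcal S$ dense. Q.E.D.

## 6. Conclusions.

With a fixed penalty parameter, the linear rate of the method of multipliers can be improved to a Q-superlinear rate by the choice of step size alone. This requires no constraint qualification and allows inexact minimization. For two or more constraints, a first order rule needs some prior knowledge of the smoothness of the problem.

The optimal order has not been determined in every case. For Lipschitz second derivatives and $m\ge4$, we have shown only that it lies between $\tau^{1/m}$ and $t_m$. For $m=4$ these numbers are about $1.128$ and $1.135$. The results are asymptotic and assume exact arithmetic. We have made no numerical tests, and we do not claim that Algorithm Q is competitive with Newton-type multiplier updates.
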